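# A stopping time-based policy iteration algorithm with convergence rate 1/2 for Markov decision processes and perfect information games with discount factor tending to 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Wal used stopping times to construct policy iteration algorithms that find an $n$-discount optimal policy of a finite Markov decision process in finitely many iterations. We let the stopping time depend on the current policy. This gives an algorithm that converges at rate $1/2$ for every discount factor, also in finite zero-sum games of perfect information. With $N$ states, an iteration consists of one policy evaluation and at most $N(N+1)/2$ undiscounted stopped problems. For rational data, the number of iterations needed for $n$-discount or $\infty$-discount optimality is polynomial in the length of the input. It follows that for deterministic games the discounted, $n$-discount, $\infty$-discount and mean payoff problems are equivalent under polynomial-time Turing reductions.

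## 1. Introduction and notations

This paper deals with Markov decision processes (MDPs) and two-person zero-sum games of perfect information, with finitely many states and actions, as the discount factor $\beta$ tends to 1. We ask how fast a policy iteration algorithm (PIA) can reach a policy that is optimal in the sensitive sense of Blackwell [4] and Miller and Veinott [19].

Van der Wal [23] treated the MDP with the stopping times of Wessels [24]. He fixes a set $T$ of transitions and stops the process at the first transition in $T$. His improvement step solves $n+2$ undiscounted stopped problems, one for each coefficient of a Laurent series. He proves that the algorithm ends with an $(n-1)$-discount optimal policy, which is $\infty$-discount optimal if $n$ is the number of states. The only bound on the number of iterations is the number of policies. No polynomial bound can hold for his whole family, since it contains Howard's PIA; see Fearnley [9] and, for deterministic MDPs, Zhong and Ye [25].

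Later bounds deteriorate as $\beta\uparrow1$ or need a recurrence assumption. The bound of Hansen, Miltersen and Zwick [13] contains a factor $(1-\beta)^{-1}$. For the multi-step PIAs of Efroni et al. [8] with a fixed lookahead, the contraction factor tends to 1 with $\beta$. Akian and Gaubert [1] assume bounded return times to a fixed state.

Here the stopping time is chosen anew in each iteration, and a bonus is paid on part of the stopping set. Without any assumption on the chain structure we prove the following.

- The policies improve monotonically, and a bound on the loss is halved in each iteration, whatever $\beta$ is. This holds for games as well as MDPs (theorem 4.1 and corollary 4.2).
- Suppose there are $N$ states, the rewards are integers bounded by $W$, and the probabilities are multiples of $1/D$. Then $(n+3)\lambda$ iterations give an $n$-discount optimal policy and $2N\lambda$ iterations an $\infty$-discount optimal one, where $\lambda=O(N\log(3D)+\log W)$ (theorem 5.1).
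- For deterministic games with rational data, the discounted, $n$-discount and $\infty$-discount problems reduce in polynomial time to mean payoff games with at most $N$ states (theorem 6.1).

Zwick and Paterson [26] reduced deterministic mean payoff games to deterministic discounted games. We know of no earlier reduction in the other direction. The equivalences of Andersson and Miltersen [3] concern stochastic games, where discounting can be simulated by chance moves. Our step removes the discounting without adding chance moves.

The scope of these results should be kept in mind. For MDPs, polynomial-time algorithms based on linear programming are known (O'Sullivan and Veinott [20], Grand-Clément and Petrik [12]), and our contribution is the iteration bound for a stopping time-based PIA. For games the stopped problems are games themselves, and we do not claim to solve them in polynomial time.

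Several ingredients are borrowed. Policies in a game are evaluated against a best reply, as in Hoffman and Karp [14]. Stopping between two barriers goes back to Dynkin [7], and the nested procedure of section 3 follows the treatment of the double obstacle problem by Bokanowski, Maroso and Zidani [5]. Bisection on a toll per step is familiar from ratio cycle problems (Lawler [17]), and shrinking boxes from fixed point algorithms for the maximum norm (Shellman and Sikorski [22]). Replacing the limit $\beta\uparrow1$ by one explicit discount factor is also a known device [3, 12]. Gaubert, Grand-Clément and Katz [11] and Allamigeon et al. [2] give finer thresholds than the simple one used below.

The state space $S=\{1,\dots,N\}$ is split into the states $S_1$ of the maximizing player 1 and the states $S_2$ of the minimizing player 2. The owner of state $i$ chooses an action $a$ from a finite nonempty set $A(i)$. Player 1 then receives $r(i,a)$, and the next state is $j$ with probability $p^a_{ij}$. We fix $W>0$ with $|r(i,a)|\le W$ for all $i$ and $a$. The game is an MDP if $S_2=\emptyset$, and it is *deterministic* if every $p^a_{ij}$ is 0 or 1. We speak of *rational data* if $W$ and all rewards are integers and all probabilities are multiples of $1/D$, for a positive integer $D$.

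We write
$$z=1-\beta,\qquad P^ax(i)=\sum_j p^a_{ij}x(j),\qquad \|x\|=\max_i|x(i)|.$$
The symbol $\operatorname{opt}_a$ denotes the maximum over $A(i)$ if $i\in S_1$, and the minimum if $i\in S_2$.

A policy of a player selects one action in each of his states. Policies $f$ of player 1 and $m$ of player 2 determine a transition matrix $P_{f,m}$ and a reward vector $r_{f,m}$. For $0<\beta<1$ put
$$v_{f,m}=(I-\beta P_{f,m})^{-1}r_{f,m},\qquad v_f=\min_m v_{f,m},\qquad v^*=\max_f v_f .$$
By Shapley [21], these extrema are attained in all states simultaneously, and $v^*$ is the value of the discounted game. It is the fixed point of the monotone contraction
$$Ux(i)=\operatorname{opt}_a\{r(i,a)+\beta P^ax(i)\}.$$
Likewise $v_f$ is the fixed point of the monotone contraction $U_f$, obtained by allowing only the action $f(i)$ in each $i\in S_1$. So $v_f$ is found from a linear program, or in an MDP from a linear system.

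The *loss* of $f$ is
$$e_f=v^*-v_f\ge0 .$$
The finitely many $v_{f,m}$ are rational in $z$, so $e_f$ is rational in $z$ for small $z$. We call $f$ *$n$-discount optimal* ($n\ge-1$) if $e_f=O(z^{n+1})$ as $z\downarrow0$. We call it *$\infty$-discount optimal* if this holds for all $n$, that is, if $e_f=0$ for small $z$. For an MDP these are the notions of [23]. Policies for player 2 are obtained by interchanging the players.

Section 2 introduces the equation on which the improvement step rests, and section 3 shows how to find its stopping time. The algorithm and its rate are given in section 4. In section 5 we let $\beta$ tend to 1, and in section 6 we turn to deterministic games.

## 2. The stopping equation

Fix $\beta$, a policy $f$ and a number $h>0$. Define
$$\gamma(i,a)=r(i,a)+\beta P^av_f(i)-v_f(i).$$
The equations $U_fv_f=v_f$ and $Uv^*=v^*$ give

$$(2.1)\qquad \gamma(i,f(i))=0\quad(i\in S_1),\qquad \gamma(i,a)\ge0\quad(i\in S_2,\ a\in A(i)),$$

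$$(2.2)\qquad e_f(i)=\operatorname{opt}_a\{\gamma(i,a)+\beta P^ae_f(i)\}.$$

We replace the discounting in (2.2) by a toll $zh$ per step. So let
$$w(i,a)=\gamma(i,a)-zh,\qquad Fx(i)=\operatorname{opt}_a\{w(i,a)+P^ax(i)\}.$$
The *stopping equation* is

$$(2.3)\qquad u(i)=\min\{h,\max\{0,Fu(i)\}\},\qquad i\in S.$$

Its right-hand side maps $[0,h]^S$ continuously into itself, so a solution exists.

On this box the toll is a good substitute for discounting. Indeed, $w+P^au=\gamma+\beta P^au-z(h-P^au)$. Hence for $0\le u\le h$

$$(2.4)\qquad \gamma(i,a)+\beta P^au(i)-zh\ \le\ w(i,a)+P^au(i)\ \le\ \gamma(i,a)+\beta P^au(i).$$

We will solve (2.3) by means of problems with a fixed stopping time. For disjoint sets $Z,K\subset S$, put $C=S\setminus(Z\cup K)$. The *stopped problem* for $(Z,K)$ is the system

$$(2.5)\qquad u=0\ \text{ on }Z,\qquad u=h\ \text{ on }K,\qquad u=Fu\ \text{ on }C.$$

A *class* is a nonempty set $R\subset S$ together with actions $a_i$, $i\in R$, under which $R$ is closed and irreducible. Let $\mu$ be its stationary distribution. We call $h$ *regular* for $f$ if

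$$(2.6)\qquad \sum_{i\in R}\mu(i)\,w(i,a_i)\ne0\qquad\text{for every class.}$$

There are finitely many classes, so all but finitely many $h$ are regular.

**Lemma 2.1.** Let $h$ be regular for $f$.

i) Let $C\subset S$. If $x\le Fx$ and $y\ge Fy$ on $C$, and $x\le y$ outside $C$, then $x\le y$. In particular, (2.5) has at most one solution.

ii) Let $u$ solve (2.5), and let both players use policies that attain the optimum in $Fu$. Then $Z\cup K$ is reached with probability 1 from every state. In particular, $Z\cup K\ne\emptyset$.

**Proof.** i) Suppose $\delta=\max_i(x(i)-y(i))>0$, and let $E\subset C$ be the set where this maximum is attained. For $i\in E\cap S_1$ let $a_i$ attain the maximum in $Fx(i)$. For $i\in E\cap S_2$ let $a_i$ attain the minimum in $Fy(i)$. In both cases
$$x(i)\le w(i,a_i)+P^{a_i}x(i),\qquad y(i)\ge w(i,a_i)+P^{a_i}y(i).$$
Subtraction gives $\delta\le P^{a_i}(x-y)(i)\le\delta$. So both displayed inequalities are equalities, and $E$ is closed under the actions $a_i$. Thus $E$ contains a class. Averaging the first equality with the stationary distribution of this class contradicts (2.6).

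ii) Otherwise the chain has a class inside $C$. On it $u(i)=w(i,a_i)+P^{a_i}u(i)$, and averaging again contradicts (2.6). ∎

Under the policies of part ii), the time $\tau=\min\{t\ge1\mid X_t\in Z\cup K\}$ has finite mean. Here $X_t$ and $A_t$ denote the state and action at time $t$. Iterating (2.5) and telescoping gives
$$v_f(i)+Fu(i)=\mathbb E_i\Big[\sum_{t=0}^{\tau-1}\big(r(X_t,A_t)-zv_f(X_{t+1})-zh\big)+v_f(X_\tau)+h\,\mathbf 1\{X_\tau\in K\}\Big].$$
So (2.5) is an undiscounted problem with terminal reward $v_f$ and a bonus $h$ on $K$. Its stopping time is transition memoryless in the sense of [23], with $T=S\times(Z\cup K)$. Unlike [23], we do not require $\tau$ to be finite under all policies.

## 3. The determination of the stopping time

The sets $Z$ and $K$ that belong to a solution of (2.3) are found as follows.

(3.1)

1. Put $Z=S$.
2. Put $K=S\setminus Z$.
3. Solve the stopped problem for $(Z,K)$, and call the solution $u$.
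4. If there are states $i\in K$ with $Fu(i)<h$, remove them from $K$ and return to step 3.
5. If there are states $i\in Z$ with $Fu(i)>0$, remove them from $Z$ and return to step 2. Otherwise stop.

**Lemma 3.1.** Let $h$ be regular for $f$. Then every stopped problem met in (3.1) has a unique solution, which lies in $[0,h]^S$. At most $N(N+1)/2$ of these problems have $C\neq\emptyset$. The final $u$ solves (2.3).

**Proof.** We show that whenever step 3 is entered, there are vectors $0\le x\le y\le h$ with

$$(3.2)\qquad x=0\text{ on }Z,\qquad x\le Fx\text{ on }S\setminus Z,$$

$$(3.3)\qquad y=0\text{ on }Z,\qquad y=h\text{ on }K,\qquad y\ge Fy\text{ on }C.$$

At the start take $x=0$. After each execution of step 2 take $y=h\mathbf 1_{S\setminus Z}$, which is allowed because $C$ is then empty.

Given such $x$ and $y$, let $\Phi$ be the map that equals $0$ on $Z$, $h$ on $K$ and $F$ on $C$. It is monotone and continuous, and $x\le\Phi x\le\Phi y\le y$. So the iterates of $\Phi$, started at $x$, increase to a solution $u$ of (2.5) with $x\le u\le y$. By lemma 2.1 this solution is unique.

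If step 4 removes states, then (3.3) holds for the new $K$ with $y=u$, and $x$ can be kept. If it does not, then $u\le Fu$ on $S\setminus Z$. The same inequality holds in the states removed in step 5. So (3.2) holds for the new $Z$ with $x=u$. This proves the assertion about step 3.

As long as $|S\setminus Z|=k$, step 4 returns to step 3 at most $k$ times, and only after such a return is $C$ nonempty. Step 5 increases $k$ or stops. This gives the bound $1+\dots+N$.

At the end we have $Fu\le0$ on $Z$, $Fu\ge h$ on $K$, and $Fu=u\in[0,h]$ on $C$. Hence (2.3) holds. ∎

For an MDP each of these stopped problems is a linear program. By lemma 2.1 i), its solution is the least vector $y$ that has the prescribed values on $Z\cup K$ and satisfies $y(i)\ge w(i,a)+P^ay(i)$ for all $i\in C$ and $a\in A(i)$.

Regularity can be arranged once for the whole algorithm.

**Lemma 3.2.** There is an $h_0\in[W/z,\,2W/z]$ such that all the numbers $h_t=2^{-t}h_0$, $t=0,1,\dots$, are regular for all policies. If the data are rational and $\beta$ is rational with denominator $b$, one may take
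$$h_0=(W+3^{-s})/z,$$
where $s$ is the least integer with $3^s>(3bD)^{2N}$.

**Proof.** In general only countably many values of $h_0$ are excluded.

In the rational case we use that a determinant is bounded by the product of the absolute row sums. The integer matrix $bD(I-\beta P_{f,m})$ has absolute row sums at most $2bD$. By Cramer's rule,

$$(3.4)\qquad\text{each vector }v_{f,m}\text{ has a common denominator at most }(2bD)^N.$$

Let $P$ be the transition matrix of a class. Its stationary distribution $\mu$ solves a nonsingular integer system, whose matrix is $D(I-P)$ with one column replaced by ones. So $\mu$ has a common denominator at most $(3D)^N$.

Condition (2.6) fails for this class precisely if
$$zh=\sum_{i\in R}\mu(i)\,\big(r(i,a_i)-zv_f(i)\big).$$
The right-hand side has denominator at most $b(2bD)^N(3D)^N\le(3bD)^{2N}<3^s$. But the reduced denominator of $zh_t=(3^sW+1)/(3^s2^t)$ is divisible by $3^s$. ∎

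## 4. The policy improvement step

Given $f$, $h$ and a solution $u$ of (2.3), define a new policy $g$ on $S_1$ by

$$(4.1)\qquad g(i)=\begin{cases}f(i)&\text{if }u(i)=0,\\ \text{an action attaining the maximum in }Fu(i)&\text{if }u(i)>0.\end{cases}$$

With $h_t$ as in lemma 3.2 and an arbitrary initial policy $f_0$, the algorithm performs the following two steps for $t=0,1,\dots$

(4.2)

*Value determination step.* Compute $v_{f_t}$.

*Policy improvement step.* Solve (2.3) for $f=f_t$ and $h=h_t$ by procedure (3.1). Let $f_{t+1}$ be a policy given by (4.1).

The next theorem needs neither rational data nor regularity.

**Theorem 4.1.** Let $0<\beta<1$ and $h>0$. Let $f$ be any policy, $u$ any solution of (2.3), and $g$ as in (4.1). Then

i) $v_g\ge v_f+u\ge v_f$;

ii) $\|e_g\|\le\max\{h,\ \|e_f\|-h\}$.

**Proof.** i) Let $a=g(i)$ if $i\in S_1$, and let $a$ be arbitrary if $i\in S_2$. We claim that

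$$(4.3)\qquad u(i)\le\gamma(i,a)+\beta P^au(i).$$

If $u(i)=0$, this follows from (2.1) and $u\ge0$. If $u(i)>0$, then (2.3) and the choice of $a$ give
$$u(i)\le Fu(i)\le w(i,a)+P^au(i),$$
and (4.3) follows from the second inequality in (2.4).

By the definition of $\gamma$, (4.3) says that $v_f+u\le U_g(v_f+u)$. Iterating the monotone contraction $U_g$ gives $v_f+u\le v_g$.

ii) Let $\delta=\max_j(e_f(j)-u(j))$ be attained in state $i$. By i) we have $0\le e_g\le e_f-u$, so $\|e_g\|\le\delta$.

If $u(i)=h$, then $\delta\le\|e_f\|-h$.

If $u(i)<h$, then (2.3) and the first inequality in (2.4) give
$$u(i)\ge Fu(i)\ge\operatorname{opt}_a\{\gamma(i,a)+\beta P^au(i)\}-zh.$$
Since $u\ge e_f-\delta$, equation (2.2) shows that the right-hand side is at least $e_f(i)-\beta\delta-zh$. Hence $\delta\le\beta\delta+zh$, that is, $\delta\le h$. ∎

**Corollary 4.2.** For every $\beta\in(0,1)$, the policies of algorithm (4.2) satisfy $v_{f_{t+1}}\ge v_{f_t}$ and

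$$(4.4)\qquad \|e_{f_t}\|\le 2h_t\le\frac{4W}{1-\beta}\,2^{-t}.$$

Each improvement step requires the solution of at most $N(N+1)/2$ stopped problems.

**Proof.** We have $\|e_{f_0}\|\le2W/z\le2h_0$. If $\|e_{f_t}\|\le2h_t$, then theorem 4.1 gives $\|e_{f_{t+1}}\|\le h_t=2h_{t+1}$. Monotonicity is part i) of that theorem. The count is that of lemma 3.1, since there is nothing to solve when $C=\emptyset$. ∎

Thus $1/(1-\beta)$ enters the number of iterations only through its logarithm, although the stopped problems are undiscounted.

## 5. The convergence to $n$-discount and $\infty$-discount optimal policies

For rational data put
$$H=2NW(3D)^{2N},\qquad \lambda=\lceil\log_2(2H)\rceil .$$
We show that every $\lambda$ iterations secure one more order of optimality.

**Theorem 5.1.** Consider an MDP or a perfect information game with rational data. Run algorithm (4.2) with $\beta=1-2^{-\lambda}$, from any initial policy. Then

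i) $v_{f_{t+1}}\ge v_{f_t}$ for all discount factors in $[1-2^{-\lambda},1)$;

ii) for each $n\ge-1$, the policy $f_t$ is $n$-discount optimal for all $t\ge(n+3)\lambda$;

iii) $f_t$ is $\infty$-discount optimal for all $t\ge2N\lambda$.

For the proof we need a separation estimate of the kind used in [2, 3, 11, 12].

**Lemma 5.2.** Let the data be rational, and let $d(z)=v_{f,m}(i)-v_{f',m'}(i)$ not vanish identically. Let its Laurent series at $z=0$ begin with a term in $z^k$. Then $k\le2N-3$. On $0<z\le2^{-\lambda}$, the function $d$ has constant sign and satisfies $|d(z)|\ge z^{k+1}$.

**Proof.** For a polynomial $X$, let $|X|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

With $P=P_{f,m}$, the vector $v_{f,m}$ solves
$$\big(D(I-P)+zDP\big)\,v=Dr_{f,m}.$$
The entries of this matrix are integer polynomials, and in each row their norms sum to at most $3D$. So its determinant $\Delta$ satisfies
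$$\deg\Delta\le N,\qquad|\Delta|_1\le(3D)^N,\qquad\Delta(0)=0 .$$
By Cramer's rule $v_{f,m}(i)=Q/\Delta$ for an integer polynomial $Q$. Expansion along the replaced column gives $\deg Q\le N-1$ and $|Q|_1\le NW(3D)^N$.

Define $Q'$ and $\Delta'$ in the same way for $(f',m')$. Then $d=X/Y$, with
$$X=Q\Delta'-Q'\Delta,\qquad Y=\Delta\Delta' .$$
Both are nonzero integer polynomials of norm at most $H$. Since $\deg X\le2N-1$ and $z^2$ divides $Y$, we get $k\le2N-3$.

Let an integer polynomial of norm at most $H$ have lowest term $cz^l$, and let $0<z\le1/(2H)$. Its other terms contribute at most $Hz^{l+1}\le z^l/2$ in absolute value. So it has the sign of $c$, and its absolute value lies between $z^l/2$ and $Hz^l$. Applied to $X$ and $Y$, this shows that $d$ has constant sign and that $|d(z)|\ge z^k/(2H)\ge z^{k+1}$. ∎

**Proof of theorem 5.1.** Put $z_0=2^{-\lambda}$. By lemma 5.2, the ordering of the numbers $v_{f,m}(i)$ in each state $i$ is the same for all $z\in(0,z_0]$. So best replies and optimal policies at $z_0$ remain so on this interval. With corollary 4.2 this proves i). It also shows that, on this interval, each component of $e_{f_t}$ either vanishes identically or is a function $d$ as in lemma 5.2.

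Since $4W<2H\le1/z_0$, inequality (4.4) gives, at $z=z_0$ and for $t\ge(n+3)\lambda$,
$$\|e_{f_t}\|<z_0^{-2}\,2^{-t}\le z_0^{\,n+1}.$$
A component whose series begins at an order $k\le n$ would be at least $z_0^{k+1}\ge z_0^{n+1}$ there. So no such component exists, which proves ii).

For $n=2N-3$, lemma 5.2 leaves no possible order for a nonzero component. This proves iii). ∎

The numbers $v_{f_t}$, $h_t$ and $w(i,a)$ met in these iterations have polynomial length, by (3.4) and lemma 3.2. For an MDP the stopped problems are linear programs, so the whole algorithm then runs in polynomial time.

**Remark 5.3.** For arbitrary real data the halving takes the following form in the limit. Suppose $e_f=z^kx+O(z^{k+1})$, with $\|x\|\le2\eta$ and $\eta>0$. For each small $z$, apply (2.3) and (4.1) with $h=\eta z^k$. Some policy $g$ is obtained along a sequence $z\downarrow0$. Along this sequence theorem 4.1 gives $v_g\ge v_f$ and $\|e_g\|\le\eta z^k+O(z^{k+1})$. These functions are rational for small $z$, so both inequalities hold for all small $z$. Hence $e_g=z^kx'+O(z^{k+1})$ with $\|x'\|\le\eta$.

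**Remark 5.4.** Preprocessing makes the bounds of theorem 5.1 independent of the rewards. Let $M$ be the number of state-action pairs. Given $r\in\mathbb Q^M$ and a positive integer $B$, the algorithm of Frank and Tardos [10] finds in polynomial time an integer vector $r'$ with $\|r'\|\le2^{4M^3}B^{M(M+2)}$, such that $c\cdot r$ and $c\cdot r'$ have the same sign for every integer vector $c$ with $\sum_l|c_l|<B$.

In the proof of lemma 5.2, $Y$ does not depend on $r$. Each coefficient of $X$ has the form $c\cdot r$ with $\sum_l|c_l|\le2N(3D)^{2N}$. So for $B=2N(3D)^{2N}+1$, replacing $r$ by $r'$ preserves the order and the leading sign of every $d$. It therefore preserves the $n$-discount optimal policies for every $n$. After this replacement $\lambda=O(M^3\log(3D))$.

## 6. Deterministic games

The stopped problems use the transitions of the original game. So they are deterministic if that game is, and we will see that they can then be solved as mean payoff games. We use the theorem of Liggett and Lippman [18] that the value for the mean payoff (average reward) criterion exists and equals $\lim_{z\downarrow0}zv^*$.

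**Theorem 6.1.** For deterministic games with integer rewards written in binary, the following problems are equivalent under polynomial-time Turing reductions.

a) Decide whether the mean payoff value of a given state is nonnegative.

b) Find an $n$-discount optimal policy, where $n\ge-1$ is either fixed or part of the input.

c) Find an $\infty$-discount optimal policy.

d) Given a rational $\beta\in(0,1)$ in binary, find $v^*$ and an optimal policy.

The reductions of b), c) and d) to a) only query games that have at most as many states as the given game.

The proof rests on the following construction. Let $h$ be regular, and let $u$ solve the stopped problem for $(Z,K)$. For $i_0\in C$ and a number $\theta$, define a game $G(i_0,\theta)$ on $C\cup\{o\}$, where $o$ is a new state. States of $C$ keep their owners and their actions.

- An action $a$ leading from $i\in C$ to a state of $C$ gets the reward $w(i,a)$.
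- An action leading to $Z$ is redirected to $o$ and gets the reward $w(i,a)$.
- An action leading to $K$ is redirected to $o$ and gets the reward $w(i,a)+h$.
- State $o$ has one action, which leads to $i_0$ with reward $-\theta$.

By lemma 2.1 ii), this game has at most $N$ states.

**Lemma 6.2.** The mean payoff value of $o$ in $G(i_0,\theta)$ is nonnegative if and only if $u(i_0)\ge\theta$.

**Proof.** Put $u(o)=0$. Suppose $u(i_0)\ge\theta$, and let player 1 use actions that attain the maximum in $Fu$. Then every move that can occur, say from $i$ to $j$, has reward at least $u(i)-u(j)$. The partial sums of the rewards are bounded below, so the mean payoff is nonnegative.

Suppose $u(i_0)<\theta$, and let player 2 use actions that attain the minimum in $Fu$. Then every move that can occur has reward at most $u(i)-u(j)$, with strict inequality for the move from $o$. So every simple cycle that can occur has total reward at most 0, and less than 0 if it contains $o$. A simple cycle that avoids $o$ is a class of the original game, so its total is nonzero by (2.6). Hence all these finitely many cycles are negative, and so is the value. ∎

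**Proof of theorem 6.1.** *a) reduces to b).* An $n$-discount optimal policy $f$ is $(-1)$-discount optimal, so $\lim zv^*=\lim zv_f$. In state $i$ the latter limit is the least mean reward of a cycle that is reachable from $i$ when player 1 uses $f$. Karp's algorithm [15] computes it in polynomial time.

*b) reduces to c)* by definition.

*c) reduces to d).* By lemma 5.2 with $D=1$, a policy that is optimal for $\beta=1-2^{-\lambda}$ is $\infty$-discount optimal.

*d) reduces to a).* Let $b$ be the denominator of $\beta$, so that $1/z\le b$. By (3.4), a nonzero component of a loss is at least $(2b)^{-2N}$. Run algorithm (4.2) with the explicit $h_0$ of lemma 3.2. By (4.4), the policy $f_t$ is optimal as soon as
$$2^t>4Wb\,(2b)^{2N},$$
and then $v^*=v_{f_t}$. So polynomially many iterations suffice. Each value determination is a linear program, and the numbers $h_t$ and $w(i,a)$ have polynomial length.

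It remains to solve the stopped problems met in (3.1). Let $q$ be the least common denominator of $h$ and the $w(i,a)$. By lemma 3.1 the solution $u$ exists and lies in $[0,h]^S$. By lemma 2.1 ii), each $u(i_0)$ with $i_0\in C$ is the sum of the $w(i,a)$ along a path to $Z\cup K$, plus $0$ or $h$. So it is a multiple of $1/q$.

By lemma 6.2, bisection on $\theta$ finds $u(i_0)$ with at most $\lceil\log_2(qh+1)\rceil$ queries of type a). After multiplication by $q$, the rewards in these queries are integers of polynomial length. ∎

Since the number of states does not grow, time bounds for mean payoff games carry over, including exponential ones. For example, problem a) has a deterministic algorithm with running time $2^{N/2}$ times a polynomial in the input length (Dorfman, Kaplan and Zwick [6]; see also Kozachinskiy [16]). This gives

**Corollary 6.3.** For deterministic games with integer rewards, problems b), c) and d) can be solved deterministically in time $2^{N/2}$ times a polynomial in the input length.

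For d) this may be compared with the bound of $N^{O(1)}(2+\sqrt2)^N$ arithmetic operations in [16]. That bound has a larger base, but it does not depend on the length of the numbers.
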